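\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Undo}{\mathsf{Undo}}
\newcommand{\Nrej}{N_{\mathrm{rej}}}
\newcommand{\Nrep}{N_{\mathrm{rep}}}
\newcommand{\Nalt}{N_{\mathrm{alt}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Rewinding Races: Distortion-Free LLM Watermarking\\
under Block Verification without Losing Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
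We present a watermarked speculative decoder that is exactly distortion-free, has the acceptance of block verification, and keeps using the key at the context windows of discarded drafts.
TextSeal2 obtains the first two properties by retiring every window that a round has read.
We show that this rule can make the probability that a token is keyed exponentially small in the number of drafts.
Our decoder instead runs the races of discarded drafts backwards, and occasionally repairs one by changing its winner.
The expected numbers of rejections and repairs add up to the total variation distance between drafter and target, summed over the verified positions of the answer.
Block verification therefore costs exactly one repair per rejection that it saves, and we prove matching lower bounds.
Repaired windows stay watermarked.
At distance $\delta$ per token, the expected detection score on first occurrences of windows is at most $O(\delta\ln(2/\delta))$ per token below that of non-speculative decoding, for every entropy, window map, coupling strength and number of drafts.
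The exactness and the repair count extend to every distortion-free sampler.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A text watermark lets the provider of a language model recognize its outputs.
A secret key and a window of recent tokens seed pseudo-random values, the sampler uses them to choose the next token, and the detector looks for their trace \citep{aaronson2023,dathathri2024}.
In deployment, the sampler has to work with speculative decoding, where a small model drafts $N$ tokens and the target model checks them in one pass \citep{leviathan2023,chen2023}.

We ask three things of this combination:
\textit{(a)} averaged over keys, the whole answer has the target's law;
\textit{(b)} a round emits as many tokens as unwatermarked block verification \citep{sun2025};
and \textit{(c)} every window that would be watermarked without speculation is still watermarked.
Proposition~1 of TextSeal2 \citep{sander2026} gives \textit{(a)} and \textit{(b)}, provided that each round reads values independent of those read before.
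To ensure this, TextSeal2 retires all $N+1$ windows of a round, including those of discarded drafts, and so gives up \textit{(c)}.
Its experiments with $N=8$ emit 2.74 tokens per round, so about 70\% of the positions raced are discarded.
If the window of such a position later enters the text, the token that follows it is drawn without the key.
The other approaches in Table~\ref{tab:main} keep these windows and accept fewer drafts.

\begin{table}[t]
\centering\small
\caption{Distortion-free decoders with one chain of $N$ drafts. Here $\ell$ is the mean number of tokens per round and $\delta$ the mean distance between drafter and target. The last column counts discarded positions whose window is retired, per emitted token.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Method & Block acceptance & Retired per token\\
\midrule
Verifying the watermarked laws, or a shared race & no & 0\\
Token-level verification with independent coins & no & 0\\
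TextSeal2 & yes & $(N+1)/\ell-1$\\
\textbf{Rewinding} (ours) & yes & 0 (at most $\delta$ repaired)\\
\bottomrule
\end{tabular}
\end{table}

The obstacle is that block verification consults later drafts when it decides on earlier ones.
After a rejection, the values at the discarded windows are biased, and reading them again distorts the text.
This bias turns out to be simple: it can be confined to the \emph{winner} of each race, and the target pass has already computed its law.
We correct the winner when needed and put the rest of the race back.

This strengthens Proposition~1 of TextSeal2 in three ways:
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{No window is retired} (Section~\ref{subsec:round}).
Exactness and acceptance hold although rounds read the same values again.
The window map is arbitrary, which covers keys indexed by position, and windows that repeat in the text need no masking.
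\item \textbf{A detection guarantee} (Section~\ref{subsec:round}).
We couple the decoder to its non-speculative counterpart and bound the loss in expected score, independently of $N$ and of the entropy.
In contrast, retiring windows can remove the key from almost every token of positive entropy (Section~\ref{sec:examples}).
\item \textbf{An exact and optimal price} (Section~\ref{subsec:optimal}).
In expectation, rejections plus repairs equal the summed total variation distance.
No method restores the values with fewer changes.
For models and keys that depend only on the position, a matching bound holds for all exact decoders with one chain of drafts.
\end{itemize}

\section{Background \& Related work}
\label{sec:background}

\paragraph{Keyed races.}
Fix a prompt, a finite vocabulary $\V$ and an answer length $n$; shorter answers are padded.
A prefix $x$ has a target law $p(\cdot\mid x)$, a drafter law $q(\cdot\mid x)$, their distance $\delta(x)=\TV(p,q)$, and a window $w(x)$.
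The window may be any function of $x$, such as its last $k$ tokens or, as in \citet{kuditipudi2024}, its length.
For the answer $X$, we write $w_t=w(X_{<t})$ and $\delta_t=\delta(X_{<t})$.
Position $t$ is \emph{new} if $w_t\neq w_{t'}$ for all $t'<t$.

We assume an ideal PRF, so the key provides i.i.d.\ standard normals $G^\star_{w,v}$.
TextSeal2 applies the copula of AutoMark \citep{gloaguen2026}, with strength $\rho\in[0,1]$ and independent standard normal noise $\eta$, to obtain the lane lengths
\begin{equation}
\label{eq:lanes}
E_{w,v}=-\ln\Phi(Z_{w,v}),\qquad Z_{w,v}=\rho\,G^\star_{w,v}+\sqrt{1-\rho^2}\,\eta_{w,v}.
\end{equation}
We draw $\eta$ once per answer, so $E$ is a table of i.i.d.\ $\Exp(1)$ variables with one row per window.
We call a table with this law \emph{standard}.
Without speculation, a new position emits $\argmin_v E_{w_t,v}/p_v$.
The detector gives position $t$ the score $s^\star_t=-\ln\Phi(-G^\star_{w_t,X_t})$.

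\paragraph{Repeated windows.}
At a position that is not new, one can sample without the key, which is called masking \citep{dathathri2024}, or continue the earlier race from its leftovers \citep{gloaguen2026}.
\citet{sander2026} find that continuation detects more on long generations, and offer it only without speculation.

\paragraph{Block verification.}
Within a round, let $x$ denote a string of at most $N$ drafts and $Q(x)>0$ the probability of drafting it.
Let $p,q$ be the two laws after $x$, and set
\[
c(\varnothing)=1,\qquad c(xv)=\min\{1,\;c(x)\,p_v/q_v\},\qquad m(x)=Q(x)\,c(x).
\]
A round of block verification keeps exactly the drafts $x$ and appends the token $y$ with probability
\begin{equation}
\label{eq:block}
Q(x)\,\big(c(x)p_y-q_y\big)_+\quad\text{if }|x|<N,\qquad\qquad m(x)\,p_y\quad\text{if }|x|=N
\end{equation}
\citep{sun2025}.
In the first case the round ends in a \emph{rejection} and $y$ is a replacement; in the second, $y$ is a \emph{bonus}.
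When at most $N$ tokens remain, a round drafts just that many and has no bonus.
Token-level verification rejects at a verified position with probability $\delta_t$, so for $N\ge n$ it makes $\E\sum_t\delta_t$ rejections on average \citep{yin2024}.

\paragraph{Watermarks under speculative decoding.}
\citet{hu2024} prove that the watermarked law given the key and the optimal acceptance cannot both be preserved in general.
textGrain preserves the former, by block verification between watermarked laws \citep{li2026}.
So do decoders in which drafter and target share one race \citep{daliri2025,liu2026}.
Their output is a function of the shared values alone, which is why unused values can be carried to the next round \citep{zeng2026}.
\citet{he2026} keep token-level acceptance, using pseudo-random accept coins.
Token-level rules ignore all drafts after the first rejection, so the bias studied here does not arise for them.
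TextSeal2, the closest work, draws its drafts by keyed races and the outcome of block verification by a race on their leftovers.
We take from it the keyed drafts and the choice of replacements on leftovers.

\paragraph{Invertible sampling.}
Undoing a sampling step by pushing the sample back into the random state is the basis of bits-back coding \citep{townsend2019,flamich2026}.
Saving the unbiased part of a state after a rejection is the idea of the randomness recycler \citep{fill2000}.
Our contribution is the correction that makes such an undo exact after block verification, together with its analysis.

\section{The rewinding decoder}
\label{sec:method}

The decoder maintains a working table $L$, equal to $E$ at the start of the answer.
The keys and the scores are those of TextSeal2.

\subsection{Running a race backwards}

For a window $w$ and a probability vector $s$, we use two operations on the row $L_w$.
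\begin{itemize}[leftmargin=*,itemsep=1pt]
\item $\Run(w,s)$ returns the winner $v=\argmin_{v':\,s_{v'}>0}L_{w,v'}/s_{v'}$ and its time $\tau=L_{w,v}/s_v$.
It subtracts $\tau s$ from $L_w$, then overwrites $L_{w,v}$ with a fresh $\Exp(1)$ variable.
This is AutoMark's continuation step.
\item $\Undo(w,s,v,\tau)$ sets $L_{w,v}$ to $0$, then adds $\tau s$ to $L_w$.
\end{itemize}

\begin{lemma}[Races are reversible]
\label{lem:race}
(a) If $L$ is standard, then after $\Run(w,s)$ the winner, the time and the table are independent, and are respectively $s$-distributed, $\Exp(1)$ and standard.
(b) Applied to these three, $\Undo$ restores the initial table.
(c) Applied to any independent $v\sim s$, $\tau\sim\Exp(1)$ and standard table, $\Undo$ produces a standard table.
\end{lemma}

Part (a) is classical; see \citet[Lemma~3]{gloaguen2026}.
Part (c) says that the token handed to $\Undo$ need not be the one that won, as long as it has the right law.

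\subsection{Speculative decoding through rewinding}
\label{subsec:round}

\paragraph{Splitting the mass at one position.}
After a string $x$ of fewer than $N$ drafts, write $c=c(x)$ and define
\begin{equation}
\label{eq:masses}
a_v=\min(q_v,cp_v),\qquad u_v=cp_v-a_v,\qquad e_v=(cq_v-a_v)_+,\qquad g_v=(a_v-cq_v)_+ .
\end{equation}
Here $a_v=q_v\,c(xv)$ is the mass with which $v$ is kept, and $u_v$ the mass with which it is the replacement.
The vectors $e$ and $g$ measure how far $a$ is from being proportional to $q$.
Separating the cases $p_v<q_v$ and $p_v\ge q_v$ gives $e_v=c(q_v-p_v)_+$.
Write $\|\cdot\|$ for total mass.
Since $\|g\|-\|e\|=\|a\|-c=-\|u\|$, we have
\begin{equation}
\label{eq:balance}
\|u\|+\|g\|=\|e\|=c\,\delta(x).
\end{equation}

\paragraph{One round.}
In this description, $w_i,q_i,p_i$ are the window and the two laws after the drafts $d_{<i}$.
All coins are fresh.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
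\item For $i=1,\dots,N$, draft $(d_i,\tau_i)\gets\Run(w_i,q_i)$. Compute $p_1,\dots,p_{N+1}$ in one target pass.
\item With probability $c(d_{\le N})$, draw the bonus $(y,T)\gets\Run(w_{N+1},p_{N+1})$ and return $d_{\le N}\,y$.
\item Otherwise sweep $i=N,\dots,1$. Take the masses \eqref{eq:masses} at $x=d_{<i}$, and let $h=e_{d_i}/(q_{i,d_i}-a_{d_i})\le1$.
If $e_{d_i}=0$, rewind. Otherwise choose one of three actions.
\begin{itemize}[itemsep=1pt]
\item \emph{Stop}, with probability $h\|u\|/\|e\|$: draw $(y,T)\gets\Run(w_i,u/\|u\|)$ and return $d_{<i}\,y$.
\item \emph{Repair}, with probability $h\|g\|/\|e\|$: draw $(d',T)\gets\Run(w_i,g/\|g\|)$ and call $\Undo(w_i,q_i,d',\tau_i)$.
\item \emph{Rewind}, with probability $1-h$: call $\Undo(w_i,q_i,d_i,\tau_i)$.
\end{itemize}
\end{enumerate}
The sweep takes $O(N|\V|)$ operations and no model call.

Let $\Nrej$ and $\Nrep$ count the rejections and the repairs of an answer, and let $\mathcal B$ be its set of bonus positions.
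A new position $t$ is \emph{intact} if, in the round that emits it, its draft or bonus race reads exactly the keyed row $E_{w_t}$, and a replacement there is chosen on the leftovers of that race.

\begin{theorem}[Speculative decoding with rewinding]
\label{thm:main}
The following hold for every target, drafter, window map, $N$ and $\rho$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Given the outputs of the earlier rounds, each round has the output law \eqref{eq:block}.
Acceptance is that of block verification, and the answer has the target's law.
\item All but at most $\Nrep$ of the new positions are intact, and
\begin{equation}
\label{eq:conservation}
\E[\Nrej+\Nrep]=\E\sum_{t\notin\mathcal B}\delta_t .
\end{equation}
\item There are variables $E^\circ_t$ such that $\big(X,(E^\circ_t)_{t\text{ new}}\big)$ has the law that $\big(X,(E_{w_t,X_t})_{t\text{ new}}\big)$ has without speculation, and
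\[
\E\sum_{t\text{ new}}\ln^+\frac{E_{w_t,X_t}}{E^\circ_t}\;\le\;\Lambda:=\E\sum_{t=1}^n\delta_t\Big(3+\ln\frac2{\delta_t}\Big).
\]
\item The mean of $\sum_{t\text{ new}}s^\star_t$ is at least its mean without speculation, minus $2\Lambda$.
\end{enumerate}
\end{theorem}

Here $\ln^+=\max(\ln,0)$, and terms with $\delta_t=0$ are zero.
For $N\ge n$, the right side of \eqref{eq:conservation} is the mean number of rejections of token-level verification.
Thus $\E\Nrep$ is exactly the mean number of rejections that block verification saves.
Parts (iii) and (iv) include the repaired windows.
The scores are unchanged, so their null distribution is too.

Appendix~\ref{app:proofs} proves the theorem.
The central step is that, once a position is discarded, the token handed to $\Undo$ has mass $(1-c)q_v$, which is proportional to $q$.
By Lemma~\ref{lem:race}, the table is then standard again, given the text.

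\subsection{The number of repairs is optimal}
\label{subsec:optimal}

The first bound below covers all models and all ways of restoring the table.
The second covers simpler models, and allows any use of the key.

\begin{theorem}[No fewer repairs]
\label{thm:optimal}
(a) Suppose that distinct prefixes have distinct windows.
Take any round that drafts by races on a standard table, has the output law \eqref{eq:block}, and leaves a table that is standard given its output.
Outside the windows of the emitted positions, it changes in expectation at least as many rows as a rewinding round makes repairs.

(b) Suppose that $p$ and $q$ depend only on the position, and that the window is the position.
Let $D_t=\argmin_v E_{w_t,v}/q_{t,v}$ be the keyed draft at $t$.
Take any decoder with one chain of $N$ drafts per round whose answer has the target's law, and let $\Nalt$ count the positions $t$ at which it keeps a draft other than $D_t$.
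Then
\[
\E[\Nrej+\Nalt]\;\ge\;\sum_{t=1}^n\delta_t-\Big\lfloor\frac n{N+1}\Big\rfloor .
\]
Rewinding has $\E[\Nrej+\Nalt]\le\sum_t\delta_t$, so it attains the bound when $N\ge n$.
\end{theorem}

In the setting of (b) with $N\ge n$, any gain over token-level verification thus requires overriding the key.
Appendix~\ref{app:optimal} gives the proof.

\subsection{Other watermarks and the entropy removed}

Only the signal of replacements and repairs relies on memorylessness.
Write a general distortion-free sampler as a map $S$ with $S(s,\zeta)\sim s$ for every law $s$.
The seed $\zeta$ contains the keyed values of a window and the sampler's private randomness, and seeds are i.i.d.\ across windows.
SynthID-Text and textGrain have this form.

\begin{proposition}[Any distortion-free sampler]
\label{prop:general}
For every such $S$, there is a decoder that satisfies Theorem~\ref{thm:main}(i) and \eqref{eq:conservation}, and in which the drafts and bonuses at all but at most $\Nrep$ new positions are drawn by $S$ from the original seeds.
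\end{proposition}

Returning to races, one may worry that drawing the noise only once per answer harms diversity.
Theorem~1 of \citet{sander2026} shows that the entropy removed from one token by a plain race increases with $\rho$.
Gaussian strong data processing gives a quantitative version for the whole answer under speculation.

\begin{proposition}[Entropy removed from the answer]
\label{prop:entropy}
Let $\Delta(\rho)=I(G^\star;X)$ for the rewinding decoder.
Then $\Delta(\rho)/\rho^2$ is nondecreasing on $(0,1]$, and $H(X\mid G^\star)\ge(1-\rho^2)H(X)$.
\end{proposition}

\section{Examples}
\label{sec:examples}

\paragraph{Reuse without repair is biased.}
Take $n=N=2$, windows equal to positions, $\V=\{0,1\}$, and $p=(\frac14,\frac34)$, $q=(\frac12,\frac12)$ at both positions.
Block verification rejects the first draft with probability $\frac14$.
Given this, the second draft is $0$ with probability $\frac34$.
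A next round that read the same row would emit $0$ with probability $\frac38$ instead of $\frac14$.
Our sweep repairs such a $0$ with probability $\frac13$, which restores the law $q$.
In total $\E\Nrej=\frac7{16}$ and $\E\Nrep=\frac1{16}$, and their sum is $\delta_1+\delta_2=\frac12$.

\paragraph{Retiring windows can erase the watermark.}
Let windows be the last $k\ge1$ tokens, and consider a template, such as a form with named fields.
The text alternates between $k$ fixed marker tokens and one free \emph{slot}.
Each slot has its own markers, which occur nowhere else and on which both models are deterministic.
At every slot the laws are the same $p\neq q$.
Let $\alpha=\sum_v\sqrt{p_vq_v}<1$.

\begin{proposition}[Templates]
\label{prop:template}
Under the window rule of TextSeal2, a slot at a position $t>N+1$ is generated from keyed values with probability at most $2(N+1)\,\alpha^{\lfloor N/(2k+2)\rfloor}$.
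Under rewinding, the expected fraction of intact slots is at least $1-\TV(p,q)$ for every $N$.
\end{proposition}

The two decoders have the same output law and the same acceptance.
Appendix~\ref{app:template} gives the proof.

\section{Conclusion}

A distortion-free watermark can have the acceptance of block verification without retiring the windows of discarded drafts.
Rewinding returns their values to the table, at the optimal price of one repair per rejection saved.
Choosing the repair by a race keeps even those windows watermarked, so the guarantee on the score does not weaken as more tokens are drafted.

\paragraph{Limitations.}
We report no experiments.
The practical gain depends on how often discarded windows recur; on short prose answers, \citet{sander2026} draw only 9\% of their tokens without the key.
The bound $\Lambda$ is informative only for accurate drafters or high entropy, its constants are not optimized, and it concerns only new positions.
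Our round chooses where to stop with coins, whereas TextSeal2 turns that choice into signal, so we do not claim better detection on every input; Remark~\ref{rem:relay} shows how to rewind after their round.
We do not treat draft trees.

\appendix
\section{Proofs}
\label{app:proofs}

Inside a round, $N$ is the number of tokens actually drafted, and $\sum_x$ ranges over the strings with $|x|<N$ and $Q(x)>0$.
In such a sum, $p,q,c,\delta$ and the masses \eqref{eq:masses} are those at $x$, and terms of zero mass are zero.
Inequalities between rows are entrywise.

\subsection{Reversible races}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
Fix $v$ with $s_v>0$ and thresholds $b_{v'}\ge0$.
The probability that $v$ wins at a time in $\mathrm dr$ and that each other leftover exceeds its threshold is
\[
s_v\exp(-s_vr)\,\mathrm dr\prod_{v'\ne v}\exp(-s_{v'}r-b_{v'})
=s_v\cdot\exp(-r)\,\mathrm dr\cdot\prod_{v'\neq v}\exp(-b_{v'}).
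\]
The winner's fresh entry and the other rows are independent of these variables, which gives (a).
Part (b) holds because the winner's initial entry was $\tau s_v$.
In (c), the inputs have the joint law described in (a), so by (b) the output is standard.
\end{proof}

\subsection{Exactness of rewinding}

For $0\le i\le N$, let $B_i$ be the event that the round enters the sweep and does not stop at any position above $i$.
On $B_i$, let $L^{(i)}$ be the table once these positions have been processed.

\begin{lemma}[Invariant of the sweep]
\label{lem:sweep}
Let a round start from a standard table, and let $|x|=i$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item The event $B_i\cap\{d_{\le i}=x\}$ has probability $Q(x)(1-c(x))$.
Given it, $\tau_1,\dots,\tau_i$ and the entries of $L^{(i)}$ are i.i.d.\ $\Exp(1)$.
\item Let $i<N$. The round drafts $x$ and stops at $i+1$ with $y=v$ with probability $Q(x)u_v$.
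It drafts $x$ and repairs position $i+1$ with $d'=v$ with probability $Q(x)g_v$.
Given either event, $\tau_1,\dots,\tau_{i+1}$, the time $T$ of the extra race, and the entries of the table just after that race are i.i.d.\ $\Exp(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $i$.

\emph{Step 1: after drafting.}
By $N$ uses of Lemma~\ref{lem:race}(a), the drafts have law $Q$, and given them the times and the table entries are i.i.d.\ $\Exp(1)$.
The round enters the sweep on a coin of bias $1-c(d_{\le N})$.
This proves (a) for $i=N$.

\emph{Step 2: the three actions.}
Let $|x|=i<N$ and assume (a) for $i+1$.
The sweep reaches position $i+1$ with drafts $xv$ with probability $Q(x)q_v(1-c(xv))=Q(x)(q_v-a_v)$.
Of this, $Q(x)(q_v-a_v-e_v)$ is rewound, and $Q(x)e_v$ is split between stopping and repairing in the ratio $\|u\|:\|g\|$.
Summing over $v$ and using \eqref{eq:balance}, the round stops with probability $Q(x)\|u\|$ and repairs with probability $Q(x)\|g\|$.

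The coin's law depends only on $xv$.
So given $xv$ and the action, $\tau_1,\dots,\tau_{i+1}$ and the table entries are still i.i.d.\ $\Exp(1)$.
Lemma~\ref{lem:race}(a), applied to the extra race, now gives (b).

\emph{Step 3: the token handed to $\Undo$.}
The round drafts $x$ and hands $v$ to $\Undo$ at position $i+1$ with probability
\[
Q(x)\,(q_v-a_v-e_v+g_v)=Q(x)\,(1-c)\,q_v,
\]
because $g_v-e_v=a_v-cq_v$.
The sum over $v$ is the probability claimed in (a).
Whether $v$ comes from a rewind or from a repair, $\tau_1,\dots,\tau_{i+1}$ and the table entries just before $\Undo$ are i.i.d.\ $\Exp(1)$.
Hence, given $B_i\cap\{d_{\le i}=x\}$, the token has law $q$ and is independent of all of them.
Lemma~\ref{lem:race}(c), applied given $\tau_1,\dots,\tau_i$, completes (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let a round start from a standard table.
Since $c(\varnothing)=1$, the event $B_0$ is null, so the round returns an output.
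Lemma~\ref{lem:sweep}(b) gives the first case of \eqref{eq:block}, as $u_y=(cp_y-q_y)_+$.
Step~1 above and Lemma~\ref{lem:race}(a) give the second.
In both cases, given the output, the draft times at the emitted positions, the last time $T$ and the entries of the final table are i.i.d.\ $\Exp(1)$.

By induction, every round starts from a table that is standard given the earlier outputs and these earlier times.
So every round has the law \eqref{eq:block}.
Moreover, all these times are i.i.d.\ and independent of all the outputs, which we use in part (iii).

A round keeps at least the drafts $x$ iff $d_{\le|x|}=x$ and $B_{|x|}$ fails.
This has probability $m(x)$.
For $|x|<N$, it keeps $x$ and next emits $v$, as a draft or as a replacement, with probability $Q(x)(a_v+u_v)=m(x)p_v$.
For $|x|=N$ the same formula is part of \eqref{eq:block}.
So given the text and the round boundaries so far, the next token has law $p$, and the chain rule gives the target's law.
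\end{proof}

\begin{remark}[Rewinding after the round of TextSeal2]
\label{rem:relay}
One can also draw the outcome as TextSeal2 does, by one race across the rows of the round with native block verification's outcome probabilities as speeds.
Outcomes that share a lane have their speeds added and are separated by a coin.
By Lemma~\ref{lem:race}(a), the table left by this race is standard given the drafts, their times and the outcome.
Native verification discards a position when its own test, which depends only on the earlier drafts, and all later tests fail.
So given the outcome and the earlier drafts $x$, a discarded draft has law $(q-a)/\omega$, where $\omega=1-\|a\|\ge1-c$.
Undo the discarded races from last to first, passing each draft through a maximal coupling of this law with $q$.
As in Step~3, the table stays standard, so part (i) holds.
The probability of drafting $x$ and changing the next draft is
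\[
Q(x)\,\frac{1-c}{\omega}\sum_v(q_v-a_v-\omega q_v)_+\le Q(x)\,\|e\|=m(x)\,\delta .
\]
Hence $\E\Nrep\le\E\sum_t\delta_t$ for this variant too.
We do not claim parts (ii)--(iv) for it.
\end{remark}

\subsection{Counting the repairs}

Let $F^{(i)}$ be the table after the first $i$ draft races of a round.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:sweep}(b) and \eqref{eq:balance}, the mean number of rejections and repairs in a round, given the earlier outputs, is
\[
\sum_xQ(x)\big(\|u\|+\|g\|\big)=\sum_xm(x)\,\delta(x).
\]
Since $m(x)$ is the probability that the round emits a token after $x$, this is the mean of $\sum\delta_t$ over its non-bonus positions.
Summing over the at most $n$ rounds gives \eqref{eq:conservation}.

Each operation touches one row.
So by Lemma~\ref{lem:race}(b) and downward induction, $L^{(i)}_w=F^{(i)}_w$ on $B_i$ unless a position above $i$ with window $w$ was repaired.
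Consider a window $w$ that is never repaired.
Every round in which no emitted position has window $w$ leaves its row unchanged.
The first emitted position with window $w$ therefore reads $E_w$, and a replacement there reads the leftovers of that race.
Distinct new positions have distinct windows, so at most $\Nrep$ of them fail to be intact.
\end{proof}

\subsection{Lane lengths of the emitted tokens}

If $T,T'$ are independent $\Exp(1)$ variables, then $T'/(T+T')$ is uniform.
So for $\lambda\ge1$,
\begin{equation}
\label{eq:ratio}
\E\ln(1+\lambda T/T')\le\ln\lambda+\E\ln(1+T/T')=1+\ln\lambda .
\end{equation}

\begin{lemma}[Cost of one repair]
\label{lem:repair}
Each repair has a factor $\kappa\ge1$ such that the row that a rewind would have produced is at most $\kappa$ times the repaired row.
Given that the round drafts $x$ and repairs the next position with $d'=v$,
\[
\E\ln\kappa\le1+\ln\frac{c(x)}{\|g\|}+\ln\frac{c(xv)}{c(x)} .
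\]
\end{lemma}

\begin{proof}
Let $s=g/\|g\|$, let $\tau$ be the draft's time, and let $A$ and $A'$ be the row before and after the repair.
Since $A_v=Ts_v$, we have $A'=A-Ts+\tau q$ in every entry.
A rewind would produce at most $A+\tau q=A'+Ts$.
So we may take $\kappa=1+T\max_{v'}s_{v'}/A'_{v'}$.

We have $A'_v=\tau q_v$, and for $v'\neq v$ the entry $A'_{v'}$ is at least the leftover $\xi_{v'}=A_{v'}-Ts_{v'}$.
Thus $\kappa\le1+T/M$, where
\[
M=\min\Big\{\tau q_v/s_v,\ \min_{v'\ne v:\,s_{v'}>0}\xi_{v'}/s_{v'}\Big\}.
\]
By Lemma~\ref{lem:sweep}(b), $M$ is independent of $T$ and exponential, with rate at most $\lambda=1+s_v/q_v$.
Finally, $\|g\|\le c$ and $cq_v+g_v=a_v$ give
\[
\lambda=\frac{\|g\|q_v+g_v}{\|g\|q_v}\le\frac{a_v}{\|g\|q_v}=\frac{c(xv)}{\|g\|},
\]
and \eqref{eq:ratio} concludes.
\end{proof}

The factor $\kappa$ covers all tokens at once.
This matters because the laws $p$ and $q$ at a later visit of the window can be unrelated to the present ones.

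\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{Step 1: the coupling.}
Let $\theta_t$ be the time of the draft race at position $t$ in the round that emits it, or of the bonus race if $t\in\mathcal B$.
Set $E^\circ_t=\theta_t\,p(X_t\mid X_{<t})$.
By the proof of (i), $X$ has the target's law and the $\theta_t$ are i.i.d.\ $\Exp(1)$ and independent of $X$.
By Lemma~\ref{lem:race}(a), the same is true of the winning times at the new positions of non-speculative decoding, with masking or with continuation.
So $E^\circ$ has the required law.

\emph{Step 2: the working table against the keyed table.}
On $B_i$, let $K^{(i)}_w$ be the product of the factors of this round's repairs at window $w$ and positions above $i$.
We claim that
\begin{equation}
\label{eq:dom}
F^{(i)}_w\le K^{(i)}_w\,L^{(i)}_w .
\end{equation}
For $i=N$ the two tables are equal.
The map $\Undo(w_i,q_i,d_i,\tau_i)$ sends $F^{(i)}$ to $F^{(i-1)}$.
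It zeroes one entry and adds a nonnegative vector, so it preserves any inequality $A\le KA'$ between rows with $K\ge1$.
A repair in its place costs one more factor $\kappa$, by Lemma~\ref{lem:repair}.
This proves \eqref{eq:dom} by downward induction.

Apply \eqref{eq:dom} at the stopping position of each round.
As long as no emitted position has window $w$, the row $E_w$ is at most the working row between rounds, times the product of the factors of all repairs at $w$ so far.

\emph{Step 3: one new position.}
Let a new position $t$ be position $i$ of its round, with window $w$ and token $v$.
No earlier position of the round has this window, so its first race reads $F^{(0)}_w$.
For a kept draft, $F^{(0)}_{w,v}=\tau_iq_v$.
For a bonus, $F^{(0)}_{w,v}=E^\circ_t$.
For a replacement, $p_v>q_v$ while $p_{d_i}<q_{d_i}$, so $v\ne d_i$.
Then \eqref{eq:dom} and $u_v\le cp_v$ give
\[
F^{(0)}_{w,v}=\tau_iq_v+F^{(i)}_{w,v}
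\le K^{(i)}_w\Big(\tau_iq_v+\frac{Tu_v}{\|u\|}\Big)
\le K^{(i)}_w\,E^\circ_t\Big(1+\frac{c}{\|u\|}\frac T{\tau_i}\Big).
\]
Each window has at most one new position, so each repair is charged at most once.
Therefore
\begin{equation}
\label{eq:three}
\sum_{t\text{ new}}\ln^+\frac{E_{w_t,X_t}}{E^\circ_t}
\le\sum_{\text{kept drafts}}\ln^+\frac{q_v}{p_v}
+\sum_{\text{replacements}}\ln\Big(1+\frac{c}{\|u\|}\frac T{\tau_i}\Big)
+\sum_{\text{repairs}}\ln\kappa .
\end{equation}

\emph{Step 4: the mean contribution of one round.}
Condition on the earlier outputs.
If $p_v<q_v$, then $m(xv)=m(x)p_v$ and $p_v\ln(q_v/p_v)\le q_v-p_v$.
So the first sum in \eqref{eq:three} has mean $J\le\sum_xm(x)\delta$.
By Lemma~\ref{lem:sweep}(b) and \eqref{eq:ratio}, the second has mean at most
\[
\sum_xQ(x)\|u\|\Big(1+\ln\frac c{\|u\|}\Big).
\]
By Lemma~\ref{lem:repair} and $Q(x)g_v\le m(xv)$, the third has mean at most
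\[
\sum_xQ(x)\|g\|\Big(1+\ln\frac c{\|g\|}\Big)+\sum_x\sum_vm(xv)\ln^+\frac{c(xv)}{c(x)} .
\]
The double sum is the mean total increase of $\ln c$ along the kept drafts.
Since $\ln c$ starts at $0$ and is never positive, its total increase is at most its total decrease.
Its decrease at a kept draft $v$ is $\ln^+(q_v/p_v)$.
So the double sum is at most $J$.

The numbers $r_1=\|u\|/c$ and $r_2=\|g\|/c$ sum to $\delta$, so $r_1\ln(1/r_1)+r_2\ln(1/r_2)\le\delta\ln(2/\delta)$ by concavity.
The round thus contributes at most $\sum_xm(x)\,\delta\,(3+\ln(2/\delta))$.
Summing over rounds as in (ii) gives at most $\Lambda$.
\end{proof}

\subsection{Detection scores}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Both decoders see the key only through $Z$.
So $G^\star=\rho Z+\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard normal and independent of $(Z,X)$.
The mean of $s^\star_t$ given $(Z,X)$ is then $\Psi(Z_{w_t,X_t})$, where
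\[
\Psi(z)=\E\Big[-\ln\Phi\big(-\rho z-\sqrt{1-\rho^2}\,\xi\big)\Big].
\]
Also $-\ln E_{w,v}=\gamma(Z_{w,v})$ with $\gamma(z)=-\ln(-\ln\Phi(z))$.
By (iii), it suffices to show that $0\le\Psi'\le2\gamma'$.
We may assume $\rho>0$.

\emph{Step 1: an upper bound on $\Psi'$.}
The normal hazard rate $f(z)=\varphi(z)/\Phi(-z)$ is increasing, with $f(z)\ge z$ and $f(0)=\sqrt{2/\pi}>\frac34$.
The variance $1+zf(z)-f(z)^2$ of a truncated normal is nonnegative, which gives the bound $f(z)\le b(z):=\frac12(z+\sqrt{z^2+4})$ of \citet{birnbaum1942} for all real $z$.
By Jensen's inequality for the square root,
\[
0\le\Psi'(z)=\rho\,\E f\big(\rho z+\sqrt{1-\rho^2}\,\xi\big)\le\tfrac12\Big(\rho^2z+\sqrt{\rho^4z^2+\beta}\Big),\qquad\beta=\rho^2(5-\rho^2).
\]
Note that $4\rho^4\le\beta\le\min(4,5\rho^2)$.

\emph{Step 2: $z\ge0$.}
Since $-\Phi\ln\Phi\le1-\Phi$, we have $\gamma'(z)\ge f(z)\ge\max(z,\frac34)$.
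Moreover $\Psi'(z)\le b(z)\le2\max(z,\frac34)$, because $b$ increases, $b(z)/z$ decreases, and $b(\frac34)<\frac32$.

\emph{Step 3: $z=-r<0$.}
Here $\gamma'(z)=f(r)/(\ln2+\int_0^rf)\ge1/(1+r)$, because $\ln2<f(0)$.
Using $\sqrt{r^2+4}\ge(3r+8)/5$,
\[
\Psi'(z)\le\frac{\beta}{2\big(\rho^2r+\sqrt{\rho^4r^2+\beta}\big)}\le\frac5{2\big(r+\sqrt{r^2+4}\big)}\le\frac{25}{16(1+r)}\le2\gamma'(z).\qedhere
\]
\end{proof}

\subsection{Other watermarks and the entropy removed}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let the table hold one seed per window, and call it standard if the seeds are i.i.d.\ copies of $\zeta$.
Let $\Run(w,s)$ return $S(s,L_w)$, save the seed $L_w$ in place of a time, and overwrite $L_w$ with a fresh copy.
A rewind writes the saved seed back.
A repair draws $d'\sim g/\|g\|$ with fresh randomness, and writes an independent sample of $\zeta$ conditioned on $S(q_i,\zeta)=d'$.
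This is possible because $g_v>0$ implies $q_v>0$.
A stop draws $y\sim u/\|u\|$ with independent randomness, for instance a second key with masking.

The proof of Lemma~\ref{lem:sweep} now goes through with the same masses and with this invariant: the table is standard, and independently the seed saved at each position $j\le i$ has the law of $\zeta$ given $S(q_j,\zeta)=d_j$.
Indeed, in Step~3 the seed written back is a mixture of these conditional laws with weights $q_v$.
It therefore has the law of $\zeta$, and it is independent of the other rows and of the earlier saved seeds.
The proofs of (i) and (ii) follow as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $\nu$ be the standard Gaussian law on tables, and $P_r$ the channel $z\mapsto rz+\sqrt{1-r^2}\,\xi$.
The Gaussian logarithmic Sobolev inequality \citep{gross1975} is equivalent to $\KL(\mu P_r\,\|\,\nu)\le r^2\,\KL(\mu\,\|\,\nu)$ for all laws $\mu$ and $r\in[0,1]$.
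The joint law of $(Z,X)$ does not depend on $\rho$.
With $\mu_X$ the law of $Z$ given $X$, we have $\Delta(\rho)=\E\,\KL(\mu_XP_\rho\,\|\,\nu)$.
For $0<\rho'\le\rho$, the identity $P_{\rho'}=P_\rho P_{\rho'/\rho}$ gives $\Delta(\rho')\le(\rho'/\rho)^2\Delta(\rho)$.
In particular, $\Delta(\rho)\le\rho^2\Delta(1)\le\rho^2H(X)$.
\end{proof}

\section{Optimality of the repairs}
\label{app:optimal}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
\emph{(a)} Fix $x$ with $|x|<N$, and let $C$ be the event that the kept drafts do not begin with $x$.
This event is determined by the output, so $\Prob(C)=1-m(x)$, as for rewinding.
On $C$, no emitted position has the window that follows $x$.
Let $D$ and $D'$ be the winners of the race with speeds $q$ on the row of this window, before and after the round.

The final table is standard given the output, so $\Prob(C,D'=v)=(1-m(x))q_v$.
Keeping $xv$ implies both $D=v$ and the failure of $C$, so $\Prob(C,D=v)\le q_v-m(xv)$.
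Hence
\[
\Prob(C,\,D\ne D')\ge\sum_v\big(\Prob(C,D'=v)-\Prob(C,D=v)\big)_+
\ge\sum_v\big(m(xv)-m(x)q_v\big)_+=Q(x)\|g\| .
\]
If $D\neq D'$, the row has changed.
Distinct $x$ have distinct rows, so the mean number of changed rows is at least $\sum_xQ(x)\|g\|$.
By Lemma~\ref{lem:sweep}(b), this is the mean number of repairs.

\emph{(b)} Since $D_t\sim q_t$ and $X_t\sim p_t$, the coupling inequality gives $\Prob(X_t\ne D_t)\ge\delta_t$.
A position with $X_t\ne D_t$ holds a replacement, a bonus, or a kept draft counted by $\Nalt$.
Each bonus ends a round of $N+1$ tokens, so there are at most $\lfloor n/(N+1)\rfloor$ of them.
Summing over $t$ gives the lower bound.
Under rewinding, every position is new, and a kept draft at an intact position equals $D_t$.
So $\Nalt\le\Nrep$, and \eqref{eq:conservation} gives the upper bound.
\end{proof}

\section{Templates}
\label{app:template}

\begin{proof}[Proof of Proposition~\ref{prop:template}]
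The slot at position $t$ has the same window in every round.
A round of TextSeal2 that starts after $r$ tokens races the positions up to $\min(r+N+1,n)$.
So the slot is generated from keyed values only if it is emitted by the first round with $r\ge t-N-1$.

Since $t>N+1$, that round has a predecessor, which starts after $r'\le t-N-2$ tokens.
As $r-r'\le N+1$, both $r$ and $r'$ lie in $[t-2N-2,\,t-1]$.
If the later round emits the slot, the two rounds together emit at least $N+2$ tokens, so one of them keeps at least $j=\lceil N/2\rceil$ drafts.

Let $P(x)$ be the target's probability of the string $x$.
Induction on $|x|$ gives $m(x)\le\min(P(x),Q(x))$.
A round with a given starting point therefore keeps at least $j$ drafts with probability
\[
\sum_{|x|=j}m(x)\le\sum_{|x|=j}\sqrt{P(x)Q(x)}\le\alpha^{\lfloor j/(k+1)\rfloor},
\]
since any $j$ consecutive positions contain at least $\lfloor j/(k+1)\rfloor$ slots.
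A union bound over the $2N+2$ starting points proves the first claim.

Every slot is a new position, and $\delta_t$ equals $\TV(p,q)$ at slots and $0$ elsewhere.
Theorem~\ref{thm:main}(ii) gives the second claim.
\end{proof}

\end{document}
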